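\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\denom}{\mathrm{D}}
\newcommand{\st}{s_\theta}
\newcommand{\ct}{c_\theta}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ws}{\mathcal{W}^{s}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\begin{document}

\title{A Short Proof of a Corrected Reachability Guarantee for Cart-Pole Swing-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cart-pole is commonly raised by energy shaping and then balanced by an LQR. A recent theorem of Jaffar asserts that one such controller succeeds from all states near the downward equilibrium, apart from a stable manifold, whenever its switching box lies in the LQR's certified ellipsoid. We show that this is false as stated: for some gains and admissible boxes, the cart drifts away and the switch never occurs. We then give a short proof of a corrected theorem. If the LQR set point may start at the cart and move back to the origin in finitely many steps, convergence holds for all positive gains, all admissible boxes, and all initial states off the same stable manifold. The swing-up analysis takes one integration and one limit-set argument. A separate estimate recovers the original conclusion for the unmodified controller, on an explicit compact neighborhood, provided the cart-velocity weight is sufficiently large.
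\end{abstract}

\section{Introduction}

Swinging up a pendulum on a cart is a standard test of nonlinear control. The usual solution has two phases: a nonlinear law supplies the energy needed to reach the top, and a linear law holds the pendulum there. A guarantee for the whole maneuver must show that the first phase triggers the second.

Energy regulation was developed for this task by Chung and Hauser~\cite{chung} and by \r{A}str\"om and Furuta~\cite{astrom}. Lozano et al.~\cite{lozano} stabilize the homoclinic orbit of the cart-pole. Shiriaev et al.~\cite{shiriaev} design a feedback for which the target is a limit point of almost every trajectory, and then switch to a local stabilizer. Yang et al.~\cite{yang} use a Lyapunov function that combines the energy error with the cart velocity.

The closest work is Jaffar~\cite{jaffar}, who pairs a force law derived from that function with an LQR. The switch occurs on entry to a box $\Sigma$ around the upright equilibrium. Theorem~6 of~\cite{jaffar} claims convergence from a compact neighborhood of the downward equilibrium, minus a stable manifold, for any positive gains and any box inside the certified ellipsoid. Its proof passes from a finite bound on the cart position to entry into $\Sigma$. That step fails, since the bound may exceed the width of the box and the swing-up law does not depend on the cart position.

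This paper makes three contributions. (i)~We give a short, self-contained proof of convergence for all positive gains, all admissible boxes and all states off the stable manifold, with a handoff that moves the LQR set point if the cart has drifted (Theorem~\ref{thm:main}(b)). (ii)~We prove the original conclusion for the unmodified controller when the velocity weight $\mu$ is large (Theorem~\ref{thm:main}(c)). Only this part uses the appendix. (iii)~We disprove the statement as published (Theorem~\ref{thm:counter}). Thus we do not prove \cite[Thm.~6]{jaffar} verbatim: either its controller or its hypotheses must change.

The tools are classical. We take the limit-point formulation from~\cite{shiriaev}. Using boundedness to force a constant derivative to vanish is a familiar step in the analysis of energy-based laws~\cite{xin}. Moving the set point is an instance of sequential composition~\cite{burridge}, with certificates translated along a cyclic coordinate as in~\cite{majumdar,pipx}.

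\section{System Description and Equations of Motion}

A horizontal force $F$ acts on a cart of mass $M$ on an unbounded track. The cart has position $x$ and velocity $v$. The pendulum has angle $\theta\in\mathbb{S}^1$, measured from the downward vertical, and angular velocity $\omega$. We choose units in which the pendulum mass, its length and gravity all equal $1$. This only rescales the positive parameters, so it loses no generality. With
\[
 \st\triangleq\sin\theta,\qquad \ct\triangleq\cos\theta,\qquad \denom\triangleq M+\st^2,
\]
the equations of motion are $\dot x=v$, $\dot\theta=\omega$ and
\begin{equation}
 \dot v=a\triangleq\frac{F+\st(\omega^2+\ct)}{\denom},\qquad
 \dot\omega=-\st-a\ct .
 \label{eq:eom}
\end{equation}
The state is $\bx=[x,v,\theta,\omega]^\top$. The downward equilibrium is $\mathbf{0}$, and the target is $\bx^*=[0,0,\pi,0]^\top$.

\section{Energy-Based Swing-Up and LQR Handoff}

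We analyze the two phases in turn and then join them.

\subsection{Swing-Up Phase}

\paragraph{Lyapunov function and control law}
For gains $k,\mu>0$, define the energy error $e$ and two auxiliary quantities,
\[
 e\triangleq\tfrac12\omega^2-1-\ct,\quad
 q\triangleq\omega\ct=\ddt\st,\quad
 \sigma\triangleq\mu v-eq .
\]
The swing-up law of~\cite{jaffar} is
\begin{equation}
 F=-k\sigma-\st(\omega^2+\ct).
 \label{eq:law}
\end{equation}
Put $\gamma\triangleq k/\denom>0$ and, following~\cite{yang}, $V\triangleq\frac12(e^2+\mu v^2)$. Substitution into \eqref{eq:eom} gives
\begin{equation}
 a=-\gamma\sigma,\qquad \dot e=-aq,\qquad \dot V=a\sigma=-\gamma\sigma^2 .
 \label{eq:loop}
\end{equation}
The variables $(v,\theta,\omega)$ form an autonomous system. Since $V$ is non-increasing and has compact sublevel sets in these variables, solutions exist for all $t\ge0$.

\paragraph{Arrival at the top}
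Let $\Ws$ be the set of initial states for which $(v,\theta,\omega)\to(0,0,0)$ under \eqref{eq:law}. This is the stable manifold excluded in~\cite{jaffar}.

\begin{theorem}[\textsc{Upright rest is a limit point}]\label{thm:swing}
Let $k,\mu>0$ and $\bx(0)\notin\Ws$. Under \eqref{eq:law}, $V(t)\to0$, and $(v,\theta,\omega)$ enters every neighborhood of $(0,\pi,0)$.
\end{theorem}

\begin{proof}
The positive limit set $L$ of the bounded solution $(v,\theta,\omega)$ is nonempty, compact and invariant, and the solution approaches it~\cite[Lem.~4.1]{khalil}. As $V$ is monotone, it is constant on $L$. Along any solution in $L$, \eqref{eq:loop} therefore gives $\sigma=a=0$, so $v$ and $e$ are constant. Integrating $\sigma=0$ yields
\begin{equation}
 \mu v\,t=e\,\bigl[\sin\theta(t)-\sin\theta(0)\bigr].
 \label{eq:key}
\end{equation}
The right side is bounded, so $v=0$ and both sides vanish.

If $V>0$ on $L$, then $e\ne0$, so $\sin\theta$ and hence $\theta$ are constant. Then $\omega=0$ and $\st=-\dot\omega=0$, and $e\neq0$ forces $\theta=0$. Thus $L=\{(0,0,0)\}$, which was excluded. Hence $V=0$ on $L$. A solution in $L$ then has $v=0$ and $|\dot\theta|=2|\cos(\theta/2)|$, so it tends to $(0,\pi,0)$. This point lies in $L$ because $L$ is closed.
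\end{proof}

\begin{remark}
In~\cite{jaffar}, the identity $\sigma=0$ is differentiated, which leads to cases and sub-cases in an appendix. Arrival near the top is then argued separately for oscillations, rotations and the separatrix. Equation \eqref{eq:key} replaces the first analysis, and the closedness of $L$ replaces the second. We also need no control of the sign of $e$, which can change when $\mu>0$.
\end{remark}

\begin{remark}[\textsc{The excluded set}]\label{rmk:Ws}
Since $V(\mathbf{0})=2$, no state with $V<2$ lies in $\Ws$. Also, the Jacobian of the $(v,\theta,\omega)$ system at the origin has characteristic polynomial $(\lambda+\kappa\mu)(\lambda^2+1)-2\kappa\lambda^2$, where $\kappa=k/M$. This has no root on the imaginary axis and fails the Routh--Hurwitz test. By the stable manifold theorem, $\Ws$ has measure zero. The proofs below do not use this last fact.
\end{remark}

\paragraph{Cart displacement}
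The next bound is independent of the duration of the swing-up. It is proved in Appendix~\ref{app:drift} and is needed only for Theorem~\ref{thm:main}(c).

\begin{lemma}[\textsc{Time-uniform drift bound}]\label{lem:drift}
There is a constant $C=C(k,M)$ such that, if $\mu\ge1$, $|v(0)|\le1/\mu$ and $e(0)\le0$, then under \eqref{eq:law}
\[
 |x(t)-x(0)|\le C/\sqrt{\mu}\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\subsection{LQR Phase and Certified Ellipsoid}

Let $\phi=\theta-\pi$ and $\bz=[x,v,\phi,\omega]^\top$. We take $\phi\in(-\pi,\pi]$ during swing-up and continue it as a real variable afterwards. Let $\dot\bz=A\bz+BF$ be the linearization of \eqref{eq:eom} at $\bx^*$; here $B\ne0$. For weights $Q\succeq0$ and $R>0$, suppose $P\succ0$ solves
\begin{equation}
 A^\top P+PA-PBR^{-1}B^\top P+Q=0 .
 \label{eq:are}
\end{equation}
Set $K\triangleq R^{-1}B^\top P\neq0$ and $W(\bz)\triangleq\bz^\top P\bz$. Write $\dot W$ for the derivative along the nonlinear system \eqref{eq:eom} with $F=-K\bz$.

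\begin{definition}[\textsc{Admissible box}]
Let $c^*\triangleq\inf\{W(\bz):\bz\ne0,\ \dot W(\bz)=0\}$. For positive thresholds, the box
\[
 \Sigma\triangleq\{|x|\le\delta_x,\ |v|\le\delta_v,\ |\phi|\le\delta_\phi,\ |\omega|\le\delta_\omega\}
\]
is \emph{admissible} if $\Sigma\subseteq\Omega_{c^*}\triangleq\{W\le c^*\}$.
\end{definition}

This is the containment hypothesis of \cite[Thm.~6]{jaffar}. By \eqref{eq:are},
\begin{equation}
 \dot W=-\bz^\top Q\bz-R(K\bz)^2+O(\|\bz\|^3).
 \label{eq:Wdot}
\end{equation}
In particular, if $Q\succ0$, then $c^*>0$ and every sufficiently small box is admissible.

\begin{lemma}[\textsc{Capture by the LQR}]\label{lem:lqr}
Let $\Sigma$ be admissible. Under $F=-K\bz$, every solution starting in $\Sigma$ with $|x|<\delta_x$ satisfies $\bz(t)\to0$.
\end{lemma}

\begin{proof}
On the connected set $\{0<W<c^*\}$, the function $\dot W$ has no zero. By \eqref{eq:Wdot} it is negative at small multiples of $K^\top$, so it is negative throughout. The initial point is interior to a segment in $\Sigma$, so strict convexity gives $W(\bz(0))<c^*$. Lyapunov's theorem now applies on the compact set $\{W\le W(\bz(0))\}$.
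\end{proof}

\subsection{The Switched Controller}

The \emph{original controller} of~\cite{jaffar} applies \eqref{eq:law} until $\bz$ first lies in $\Sigma$, and $F=-K\bz$ from then on. To describe the correction, let $T$ be the first time at which the solution under \eqref{eq:law} passes the three tests that do not involve $x$:
\[
 T\triangleq\inf\{t\ge0:\ |v|\le\delta_v,\ |\phi|\le\delta_\phi,\ |\omega|\le\delta_\omega\}.
\]

\begin{definition}[\textsc{Recentered controller}]
Apply \eqref{eq:law} until time $T$. If $|x(T)|<\delta_x$, apply $F=-K\bz$ from then on. Otherwise choose set points $r_0=x(T),r_1,\dots,r_n=0$ with $|r_{j+1}-r_j|<\delta_x/2$, and put $\bz_j\triangleq[x-r_j,v,\phi,\omega]^\top$. In stage $j=0,\dots,n$, apply $F=-K\bz_j$. For $j<n$, pass to stage $j+1$ as soon as $\bz_{j+1}\in\frac12\Sigma$.
\end{definition}

The swing-up law, the gain $K$ and the thresholds are the same for both controllers.

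\begin{theorem}[\textsc{Corrected swing-up and stabilization}]\label{thm:main}
Let $k,\mu>0$, let $\Sigma$ be admissible, and let $\bx(0)\notin\Ws$. Then $T<\infty$, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $|x(T)|<\delta_x$, the two controllers coincide and $\bx(t)\to\bx^*$.
\item Under the recentered controller, $\bx(t)\to\bx^*$ for every value of $x(T)$.
\item There is $\mu_0=\mu_0(k,M,\delta_x)$ such that, if $\mu\ge\mu_0$ and $\bx(0)$ lies in the compact neighborhood
\[
 \mathcal{K}\triangleq\{|x|\le\delta_x/2,\ |v|\le1/\mu,\ e\le0\}
\]
of $\mathbf{0}$, then $\bx(t)\to\bx^*$ under the original controller.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:swing} gives $T<\infty$.

\emph{(a)} The state first lies in $\Sigma$ at time $T$. Both controllers switch then, and Lemma~\ref{lem:lqr} applies.

\emph{(b)} By (a), assume $|x(T)|\ge\delta_x$. Equations \eqref{eq:eom} are invariant under translation of $x$, and stage $j$ starts with $\bz_j\in\Sigma$ and $|x-r_j|<\delta_x$. By Lemma~\ref{lem:lqr}, if that stage never ends, then $\bz_j\to0$. For $j<n$ this would make $\bz_{j+1}$ tend to an interior point of $\frac12\Sigma$, which ends the stage. So stage $n$ is reached, and there $\bz=\bz_n\to0$.

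\emph{(c)} Take $\mu_0=\max\{1,9C^2/\delta_x^2\}$. Lemma~\ref{lem:drift} gives $|x(T)|\le\delta_x/2+\delta_x/3<\delta_x$, and (a) applies.
\end{proof}

\section{A Counterexample to the Original Statement}

We now show that \cite[Thm.~6]{jaffar} fails even if its neighborhood may depend on all the gains and thresholds. We find a motion in which the pendulum rises forever toward the top while the cart moves in one direction only.

\begin{theorem}[\textsc{The switch can be missed}]\label{thm:counter}
Fix $M>0$, let $k$ be sufficiently large, and set $\mu=k^{-4}$. Every neighborhood of $\mathbf{0}$ contains a state outside $\Ws$, with $x=v=0$, whose solution under \eqref{eq:law} satisfies
\[
 x(t)<-\tfrac15\quad\text{whenever}\quad|\phi(t)|\le\pi/2 .
\]
Hence, if $\delta_x\le1/5$ and $\delta_\phi\le\pi/2$, the original controller never switches from this state, and $\bx(t)\not\to\bx^*$.
\end{theorem}

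\begin{proof}
Fix $0<\varepsilon\le1/20$ and consider the initial states
\[
 \bx(0)=[0,\,0,\,\tau\varepsilon,\,(1-\tau)\varepsilon]^\top,\qquad 0\le\tau\le1 .
\]
They have $-2<e(0)<0$, so $V<2$. Thus they lie outside $\Ws$, and $|e|<2$ and $|\omega|<3$ for all time.

Let $t_*\in[0,\infty]$ be the first time at which $\omega=0$ or $\theta=\pi$, and call the motion up to $t_*$ the \emph{rise}. A rise with $t_*<\infty$ \emph{undershoots} if $\theta(t_*)<\pi$ and \emph{overshoots} if $\omega(t_*)>0$. We seek a rise that does neither.

\emph{Step 1 (signs)}: By \eqref{eq:loop}, $(v,e)$ solves the linear system
\begin{equation}
 \dot v=\gamma(-\mu v+qe),\qquad \dot e=\gamma(\mu qv-q^2e).
 \label{eq:linear}
\end{equation}
Its off-diagonal coefficients have the sign of $q$. So the quadrant $\{v\le0,\,e\le0\}$ is preserved while $q\ge0$. The quadrants $\{v\le0\le e\}$ and $\{e\le0\le v\}$ are preserved while $q\le0$. In particular, $v\le0$ and $e\le0$ on a rise until $\theta=\pi/2$.

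We claim that if $e\to0$ as $t\to t_*$, then $v\le0$ on the whole rise. Suppose $v>0$ at some time, and let $t_0$ be the last earlier zero of $v$. Then $\theta(t_0)\ge\pi/2$, so $q\le0$ on the rest of the rise. Also $e(t_0)<0$, since otherwise $v$ would remain nonpositive. From $t_0$ on we therefore have $v\ge0$ and $\dot e\le-\gamma q^2e$. On a rise, $\int\gamma q^2dt\le3\pi k/M$. Hence $e\le e(t_0)\exp(-3\pi k/M)<0$ on the rest of the rise, which proves the claim.

\emph{Step 2 ($\tau=0$ does not undershoot)}: Constants in this step depend only on $M$, and not on $\varepsilon$. On the rise, $|\gamma qe|\le(2k/M)\dot\theta$. So \eqref{eq:linear} gives $|v|\le2k\theta/M$, and
\begin{equation}
 \gamma\mu|v|=O(k^{-2}\theta).
 \label{eq:small}
\end{equation}

First, $\omega>\theta$ as long as $\theta\le1$. Indeed, at a first contact $\omega=\theta\in(0,1]$ we would have $e<-1$ and $\ct>1/2$. For large $k$ this gives
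\begin{align*}
 \dot\omega&=-\st+\gamma\mu v\ct-\gamma e\omega\ct^2\\
 &\ge\Bigl(\frac{k}{4(M+1)}-1-O(k^{-2})\Bigr)\theta>\dot\theta,
\end{align*}
which is impossible at a first contact. So the rise reaches $\theta=1$, and by then $\int\gamma q^2dt\ge k/(8(M+1))$. Until that time $qe\le0$, so $a\le\gamma\mu|v|\le\st$ by \eqref{eq:small}. Therefore $\dot\omega+\dot v=-\st+a(1-\ct)\le0$, and $v\le\varepsilon-1$ when $\theta=1$.

On the rest of the rise, variation of constants in \eqref{eq:linear} gives
\[
 |e|\le2\exp\Bigl(\frac{-k}{8(M+1)}\Bigr)+\int_0^t\gamma\mu|vq|\,dt=O(k^{-2}).
\]
Thus $\omega^2=2(1+\ct)+O(k^{-2})$ and $a=O(k^{-1})$. It follows that the rise crosses $1\le\theta\le3$ in time $O(1)$, with $\omega$ bounded away from zero and $v\le-1/2$.

The passage through $2\le\theta\le3$ lasts at least $1/3$, and there $q$ is negative and bounded away from zero. If $e<0$ throughout this passage, \eqref{eq:linear} gives $\dot e\ge bk(\mu-e)$ for a constant $b>0$. At its end we would have
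\[
 k^{-4}=\mu<\mu-e\le3\exp(-bk/3),
\]
which is false for large $k$. So $v\le0\le e$ at some time in the passage, and by Step~1 this persists on the rise. An undershoot ends with $e=-1-\ct<0$, so it cannot occur.

\emph{Step 3 (shooting)}: Overshooting is an open condition on $\tau$, because $\theta$ crosses $\pi$ transversally. Undershooting is open provided $\dot\omega(t_*)<0$ at every undershoot. For $\tau=1$ we have an undershoot with $t_*=0$ and $\dot\omega=-\sin\varepsilon<0$. For an undershoot with $t_*>0$, certainly $\dot\omega(t_*)\le0$. If equality held, then at $t_*$ we would have $q=\dot q=\dot\gamma=0$, $a\ct=-\st$ and $\dot a=-\gamma\mu a$. Hence
\[
 \ddot\omega=-\dot a\ct=-\gamma\mu\st<0 .
\]
This would make $\omega$ negative just before $t_*$, a contradiction.

The two conditions thus define disjoint open subsets of $[0,1]$. The undershooting set contains $1$ and omits $0$. By connectedness, some $\tau$ lies in neither set. Fix this $\tau$.

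\emph{Step 4 (the rise never ends)}: Either $t_*=\infty$, or $(\theta,\omega)=(\pi,0)$ at $t_*$. In both cases $e\to0$ as $t\to t_*$, using Theorem~\ref{thm:swing} in the first. By Step~1, $v\le0$ on the rise. Suppose $t_*<\infty$. Then $v(t_*)<0$, because the equilibrium $(0,\pi,0)$ cannot be reached in finite time. But then $\dot\omega(t_*)=-\gamma\mu v(t_*)>0$, which is impossible at a first zero of $\omega$. So $t_*=\infty$, the position $x$ is non-increasing for all time, and $\theta$ increases to $\pi$ by Theorem~\ref{thm:swing}.

\emph{Step 5 (displacement)}: Let $t_h$ be the time at which $\theta=\pi/2$. On $[0,t_h]$ we have $e\le0$, so $0<\omega\le2$ and $\int_0^{t_h}\st\,dt\ge\frac12\cos\varepsilon$. By \eqref{eq:eom},
\[
 \ddt(\omega+v\ct)=-\st-v\omega\st .
\]
Integrating over $[0,t_h]$ and using $v\le0$ gives
\[
 0<\omega(t_h)\le\varepsilon-\tfrac12\cos\varepsilon-2x(t_h).
\]
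Since $\varepsilon\le1/20$, we get $x(t)\le x(t_h)<-1/5$ for all $t\ge t_h$. Before $t_h$, $|\phi|>\pi/2$. As $\varepsilon$ may be arbitrarily small, the proof is complete.
\end{proof}

\section{Conclusion}

Containment of the switching box in the LQR ellipsoid does not ensure that the switch occurs. Off the stable manifold of the downward equilibria, a one-line integration shows that the swing-up law meets the thresholds on cart velocity, angle and angular velocity. It may miss the threshold on cart position. Recentering the LQR removes this obstruction for all positive gains and admissible boxes. For the original controller, a sufficiently large velocity weight removes it on the neighborhood $\mathcal{K}$. We have not evaluated $\mu_0$ numerically, and we do not decide whether the original guarantee holds for the particular gains simulated in~\cite{jaffar}.

\begin{thebibliography}{11}

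\bibitem{chung}
C.~C. Chung and J.~Hauser, ``Nonlinear control of a swinging pendulum,'' \emph{Automatica}, vol.~31, no.~6, pp.~851--862, 1995.

\bibitem{astrom}
K.~J. \r{A}str\"om and K.~Furuta, ``Swinging up a pendulum by energy control,'' \emph{Automatica}, vol.~36, no.~2, pp.~287--295, 2000.

\bibitem{lozano}
R.~Lozano, I.~Fantoni, and D.~J. Block, ``Stabilization of the inverted pendulum around its homoclinic orbit,'' \emph{Systems \& Control Letters}, vol.~40, no.~3, pp.~197--204, 2000.

\bibitem{shiriaev}
A.~Shiriaev, A.~Pogromsky, H.~Ludvigsen, and O.~Egeland, ``On global properties of passivity-based control of an inverted pendulum,'' \emph{Int. J. Robust and Nonlinear Control}, vol.~10, no.~4, pp.~283--300, 2000.

\bibitem{yang}
J.-H. Yang, S.-Y. Shim, J.-H. Seo, and Y.-S. Lee, ``Swing-up control for an inverted pendulum with restricted cart rail length,'' \emph{Int. J. Control, Automation and Systems}, vol.~7, no.~4, pp.~674--680, 2009.

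\bibitem{jaffar}
M.~K.~M. Jaffar, ``Reachability guarantees for cart-pole swing-up and stabilization,'' arXiv:2606.28627, 2026.

\bibitem{xin}
X.~Xin and Y.~Liu, \emph{Control Design and Analysis for Underactuated Robotic Systems}. Springer, 2014.

\bibitem{burridge}
R.~R. Burridge, A.~A. Rizzi, and D.~E. Koditschek, ``Sequential composition of dynamically dexterous robot behaviors,'' \emph{Int. J. Robotics Research}, vol.~18, no.~6, pp.~534--555, 1999.

\bibitem{majumdar}
A.~Majumdar and R.~Tedrake, ``Funnel libraries for real-time robust feedback motion planning,'' \emph{Int. J. Robotics Research}, vol.~36, no.~8, pp.~947--982, 2017.

\bibitem{pipx}
M.~K.~M. Jaffar, Y.-H. Chen, and M.~Otte, ``PiP-X revisited: Online global feedback motion planning in dynamic workspaces using forward reachable funnels,'' arXiv:2612.40079.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

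\bibitem{malisoff}
M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict Lyapunov Functions}. Springer, 2009.

\end{thebibliography}

\appendices
\section{Cart Displacement: Proof of Lemma~\ref{lem:drift}}
\label{app:drift}

In this appendix, constants in $\lesssim$ and $O(\cdot)$ depend only on $k$ and $M$. Put
\[
 \rho\triangleq\sqrt{2V},\qquad N\triangleq|a|\,(|\st|+|q|).
\]
The hypotheses give $\rho\le\sqrt5$, so $|\omega|<3$ and $|eq|<7$. Since $\dot v=\gamma(eq-\mu v)$ and $\mu|v(0)|\le1$, we have $\mu|v|\le7$ for all time. Hence $|\sigma|\lesssim|a|\lesssim1$.

\subsection{An integrability estimate}

We first show that, for every $t_0\ge0$,
\begin{equation}
 \int_{t_0}^\infty N\,dt\lesssim\mu\,\rho(t_0).
 \label{eq:tail}
\end{equation}
We use two cross terms, as is customary in constructing strict Lyapunov functions~\cite{malisoff}. By \eqref{eq:eom} and \eqref{eq:loop},
\begin{align}
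 \ddt(\omega\st)&=-\st^2+\ct q^2+\omega\st^2q-a\ct\st,\label{eq:cross1}\\
 \ddt(ve\st)&=veq+a\st(e-vq).\label{eq:cross2}
\end{align}
Let $0<r\le\sqrt5$, let $I$ be a compact time interval on which $r/2\le\rho\le r$, and let $\|\cdot\|$ be the $L^2(I)$ norm. On $I$ we have $|e|,|v|\le r$, and \eqref{eq:loop} gives $\|\sigma\|,\|a\|\lesssim r$. Integrating \eqref{eq:cross1} gives
\[
 \|\st\|^2\lesssim1+\|q\|^2+\|\st\|\,(1+\|q\|),
\]
so $\|\st\|\lesssim1+\|q\|$. Next, since $\mu\ge1$ and $|q|<3$,
\[
 \rho^2q^2\le9(e^2q^2+\mu^2v^2)=9(\sigma^2+2\mu veq).
\]
Integrating this with the help of \eqref{eq:cross2} gives $r^2\|q\|^2\lesssim\mu r^2(1+\|\st\|)$. The two estimates together yield $\|q\|,\|\st\|\lesssim\mu$. By Cauchy--Schwarz, $\int_IN\,dt\lesssim\mu r$, whatever the length of $I$. Since $\rho$ is non-increasing and $N=0$ wherever $\rho=0$, summing over $r=2^{-j}\rho(t_0)$, $j\ge0$, proves \eqref{eq:tail}.

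\subsection{A drift identity}

Let $h\triangleq\st(q-\st/k)$. From $\mu v-eq=-\denom a/k$ and $\dot e=-aq$,
\begin{equation}
 \frac{d}{dt}\Bigl(\mu x+\frac Mk\,v-e\st\Bigr)=ah .
 \label{eq:drift}
\end{equation}
As $v$ and $e$ are bounded, it suffices to prove $|\int_0^tah\,dt|\lesssim\sqrt\mu$ for all $t$.

Let $t_1\in[0,\infty]$ be the first time at which $e=0$. If $t_1<\infty$, then $\rho(t_1)=\sqrt\mu\,|v(t_1)|\le7/\sqrt\mu$. Since $|ah|\lesssim N$, \eqref{eq:tail} gives $\int_{t_1}^\infty|ah|\,dt\lesssim\sqrt\mu$. It remains to treat $t<t_1$.

\subsection{Cancellation below the homoclinic energy}

For $t<t_1$ we have $e<0$. The pendulum cannot reach the top, so we may regard $\theta$ as a real variable in $(-\pi,\pi)$. From $\dot q=-\st(\ct+\omega^2)-a\ct^2$ we obtain $|\dot h|\lesssim|\st|+|q|$ and
\[
 \mu a=\dot\sigma-a(q^2+e\ct^2)-e\st(\ct+\omega^2).
\]
Multiply by $h$, and use $q=\ct\dot\theta$ and $-\st=\dot\omega+a\ct$. With $f\triangleq e\st^2(\ct+\omega^2)$, this gives
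\begin{equation}
 \mu ah=\ddt(\sigma h)-f\ct\,\dot\theta-\tfrac1kf\,\dot\omega+O(N).
 \label{eq:cancel}
\end{equation}
The relation $\omega^2=2(e+1+\ct)$ expresses $f\ct$ as a smooth function of $(e,\theta)$. Together with $\st^2=1-\ct^2$, it also expresses $f$ as a polynomial in $(e,\omega)$. So each of the two middle terms in \eqref{eq:cancel} has the form $p(e,y)\dot y$, where $p$ is smooth and independent of $\mu$, and $y\in\{\theta,\omega\}$ is bounded. With $G(e,y)\triangleq\int_0^yp(e,\eta)\,d\eta$ and $\dot e=-aq$,
\[
 p(e,y)\,\dot y=\ddt G(e,y)+O(N).
\]
Both $G$ and $\sigma h$ are bounded. Integrating \eqref{eq:cancel} and applying \eqref{eq:tail} therefore gives
\[
 \mu\Bigl|\int_0^tah\,dt\Bigr|\lesssim1+\int_0^\infty N\,dt\lesssim\mu,\qquad t<t_1 .
\]
Combined with the estimate after $t_1$, this shows $|\int_0^tah\,dt|\lesssim\sqrt\mu$ for all $t\ge0$. By \eqref{eq:drift}, $|x(t)-x(0)|\lesssim1/\sqrt\mu$.\hfill$\square$

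\end{document}
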